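# Three Observations per Segment Suffice for Optimal Non-parametric Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost in multiple change point detection when the parametric family of the observations is unknown. We construct a procedure whose average loss is asymptotically as small as that of the best sliding window method tuned to the true signal, simultaneously for all compact families with identifiable mixtures. In stationary models it attains the Bayes risk. Segment lengths may stay bounded, every segment may have its own distribution, and no Markov assumption is made. Three observations per segment suffice if a lower bound on the jumps is known, four suffice otherwise, and two do not. For families that are identifiable from $k$ observations, these numbers become $2k+1$, $2k+2$ and $2k$. We also prove a finite sample oracle inequality, valid for arbitrary distributions, for a method based on one classifier fit.

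# 1 Introduction

A user of change point methods has to choose between a parametric method, which is efficient if its model is right, and a non-parametric one, which is expected to pay for its generality with lower accuracy. This trade-off motivated Londschien (2019) to let a classifier learn the likelihood ratios from the series itself, see also Londschien et al. (2023). The guarantees in these works concern a single change point. We study whether the trade-off is necessary in a long series with many change points.

Existing non-parametric theory treats long segments. For one change point, Ritov (1990) showed that not knowing the distributions need not cost any efficiency. For several, Matteson and James (2014), Garreau and Arlot (2018) and Madrid Padilla et al. (2022) obtain consistency when the minimal segment length diverges. If a recording grows while its segments keep their length, no segment reveals its own distribution, and even a parametric method makes errors at a positive rate. The question is then whether this error rate can be matched.

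Two literatures give partial answers. Universal denoising (Weissman et al., 2005), which builds on the compound decision theory of Robbins (1951), matches the best sliding window rule for an arbitrary hidden sequence, but needs the family of distributions to be known. Gemelos et al. (2006) showed that this is impossible in general when the family is unknown. In non-parametric hidden Markov models the family can be learned, but one assumes a finite Markov chain (Alexandrovich et al., 2016; De Castro et al., 2017) or additive noise (Gassiat et al., 2020).

We show that a minimal segment length, the standard assumption of change point analysis, can replace all of these assumptions. The length required is a small constant.

## 1.1 Our Contribution

Our main result, Theorem 5, gives a procedure that is asymptotically optimal for every compact family whose mixtures are identifiable from $k$ observations, once segments have length $2k+1$. It is told neither the family nor any change point. Theorem 7 shows that length $2k$ is not enough. By Proposition 2, identifiability is needed even when the family is known. To our knowledge, this is the first optimality result for non-parametric change point detection with bounded segments and arbitrary switching.

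The closest earlier work is by Vandermeulen and Scott (2019). They study finite mixtures observed in known groups. Groups of size $2M-1$ identify $M$ components. For linearly independent components, size three identifies them (see also Allman et al., 2009) and size four excludes all competing mixtures. Hu and Schennach (2008) identify a continuous latent variable from three known measurements. In our problem the groups are what is to be found, the family may be a continuum, and the hidden sequence is arbitrary.

Section 2 develops the tools for known and unknown families. Section 3 contains the procedures and their guarantees, and Section 4 gives examples. All proofs are in the Appendix.

# 2 Change Point Detection with Short Segments

Let $X_1,\dots,X_n$ be independent with distributions $P_1,\dots,P_n$. We call $t$ a *change point* if $P_t\ne P_{t+1}$. A sequence of distributions is *$\Delta$-spaced* if any two of its change points are at least $\Delta$ apart.

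**Distributions.** We code observations by binary digits, so that they lie in $\mathcal X=\{0,1\}^{\mathbb N}$. This covers $\mathbb R^p$ and every other standard Borel space. A *cell of level $m$* is a subset of $\mathcal X$ obtained by fixing the first $m$ digits. For a signed measure $\sigma$ on a power of $\mathcal X$, let $\|\sigma\|$ be its total variation norm. Let $\|\sigma\|_m$ be the sum of $|\sigma(c)|$ over all products $c$ of cells of level $m$. The set $\mathcal S$ of distributions on $\mathcal X$ is compact in the metric
$$d(P,Q):=\sum_{m\ge1}2^{-m-1}\|P-Q\|_m .$$

A *family* is a set $\mathcal P\subset\mathcal S$ whose densities with respect to some probability measure $\lambda$ form a compact subset of $L^2(\lambda)$. On a family, $d$ and $\|\cdot\|$ induce the same topology. A family has *order $k$* if every probability measure $\mu$ on $\mathcal P$ is determined by $\int P^{\otimes k}\,\mu(dP)$. Order one is the usual identifiability of mixtures, and order $k$ implies order $k+1$.

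**Losses.** A *window of radius $s$* is a tuple $q=(Q_j)_{|j|\le s}$ of distributions. We write $q^\otimes$ for their product. A procedure returns actions $a_1,\dots,a_n$ in a finite set $\mathcal A$ and incurs the loss
$$L_n:=\frac1n\sum_{t=s+1}^{n-s}\ell(a_{t-s},\dots,a_{t+s};P_{t-s},\dots,P_{t+s}),\qquad 0\le\ell\le1 .$$
The loss is *continuous* if $\ell(a;q)$ is continuous in $q$. It is a *counting loss* if it depends on $q$ only through the indicators $b_j:=\mathbb 1\{Q_j\ne Q_{j+1}\}$.

**Example.** *Let $a_t=1$ mean that $t$ is declared a change point. For $0<\gamma\le 1$, the counting loss*
$$\ell=b_0(1-a_0)+\gamma\,a_0(1-b_0)\tag{2.1}$$
*adds up misses and weighted false alarms. Versions that tolerate a bounded localization error are also counting losses.*

Any counting loss is a multilinear function of the $b_j$. Let $\ell_\kappa$ be the continuous loss obtained by replacing $b_j$ with $w_j:=\min\{1,d(Q_j,Q_{j+1})/\kappa\}$. If all jumps have size at least $\kappa$, then $\ell=\ell_\kappa$. Results for continuous losses therefore cover counting losses whenever such a $\kappa$ is known.

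**Benchmark.** A *rule of radius $R$* is a measurable map $\psi:\mathcal X^{2R+1}\to\mathcal A$. It sets $a_t=\psi(X_{t-R},\dots,X_{t+R})$ and takes a default action near the ends of the series. The *regret* of a procedure $\hat a$ is
$$\operatorname{Reg}_{n,R}(\hat a):=\mathbb E L_n(\hat a)-\inf_\psi\mathbb E L_n(\psi).$$
The infimum is over all rules of radius $R$ and is taken with full knowledge of $P_1,\dots,P_n$. It includes local likelihood ratio scans with optimal thresholds, and sliding window detectors trained on labeled data as in Li et al. (2024).

## 2.1 The Parametric Case

The risk of a rule is an average of terms $f(q)\,q^\otimes(D)$, whereas the data only reveal averages of $q^\otimes$. For a known family, one can be converted into the other.

An *elementary operator* is given by a finite set $V\subset\mathbb Z$, a finite signed measure $\xi$ on $\mathcal X^V$, and a function $g$ on $\mathcal X^V$ that reads finitely many digits. It acts on a signed measure $\sigma$ on $\mathcal X^W$, for any finite $W\supset V$, by
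$$\sigma\mapsto\xi\otimes\big(\text{marginal of }g\sigma\text{ on }W\setminus V\big).$$
A *local operator* $A$ is a finite sum of compositions of elementary operators. It involves only finitely many coordinates. There is a constant $C_A$, independent of $W$, such that
$$\|A\sigma\|\le C_A\|\sigma\|,\qquad \|A\sigma\|_r\le C_A\|\sigma\|_r\quad\text{for all sufficiently large }r.\tag{2.2}$$

**Lemma 1.** *Let $\mathcal P$ have order $k$ and let $\Delta\ge k+1$. Let $f$ be a continuous function of finitely many coordinates of a window, and let $\varepsilon>0$. Then there are a local operator $A$ and a radius $w$ such that*
$$\|Aq^\otimes-f(q)\,q^\otimes\|\le\varepsilon$$
*for all $\Delta$-spaced windows $q$ in $\mathcal P$ of radius at least $w$.*

For $k=1$ this is the channel inversion used in universal denoising. For larger $k$, the operator has to work without knowing which observations share a segment. Some condition on the order cannot be avoided.

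**Proposition 2.** *Suppose that the family $\mathcal P$ does not have order $\Delta$. Then there is a continuous loss for which every procedure, even one that knows $\mathcal P$, has $\operatorname{Reg}_{n,0}\ge1/4$ on some $\Delta$-spaced sequence in $\mathcal P$.*

## 2.2 The Non-parametric Case

To learn an unknown family, we would like to see groups of observations from one distribution. A block of consecutive observations may straddle a change point. The resulting bias is cancelled exactly by blocks in which one observation is skipped.

**Lemma 3.** *Let $(Q_j)$ be a sequence of distributions in which the index $0$ belongs to a run of at least $L$ equal entries. Define*
$$\Pi_i:=Q_{-i}\otimes\dots\otimes Q_{L-1-i},\qquad \Pi_i':=Q_{-i}\otimes\dots\otimes Q_{-1}\otimes Q_1\otimes\dots\otimes Q_{L-i}.$$
*Then*
$$Q_0^{\otimes L}=\sum_{i=0}^{L-1}\Pi_i-\sum_{i=1}^{L-1}\Pi_i'.$$

Segments of length $L$ with unknown boundaries thus reveal as many moments as known groups of size $L$. The case $L=2$ underlies the unbiased variance estimator of Hao et al. (2023), which goes back to Müller and Stadtmüller (1999).

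Finitely many moments do not determine a mixing measure in general. However, the true one can be recognized by the functional
$$J_k(Q):=\sum_{m\ge1}2^{-m}\Big(\sum_{c\text{ of level }m}Q(c)^2\Big)^{k+1},$$
which is continuous on $\mathcal S$ and does not depend on the family.

**Lemma 4.** *Let $\mu$ be a probability measure on a family of order $k$. Let $\mu'$ be any probability measure on $\mathcal S$ with $\int Q^{\otimes(2k+1)}d\mu'=\int Q^{\otimes(2k+1)}d\mu$. Then*
$$\int J_k\,d\mu'\ge\int J_k\,d\mu,$$
*with equality only if $\mu'=\mu$. In particular, $\mu'=\mu$ if the moments of degree $2k+2$ also agree.*

This is an infinite-dimensional form of the extremal property of Gaussian quadrature. The proof uses the idea of flat extensions of moment matrices (Curto and Fialkow, 1996).

# 3 Construction of the Estimators

## 3.1 Our Proposals

We fit a mixture of $\Delta$-spaced windows to the observed window frequencies, and then apply the best rule for the fitted mixture. Fix integers $r=r_n\to\infty$ with $r_n\le(\log n)^{1/3}$.

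Let $\hat F$ be the empirical distribution of $(X_{t+j})_{|j|\le r}$ over $r<t\le n-r$. For a law $\nu$ on windows of radius $r$ and a bounded function $f$, write
$$F^f_\nu:=\int f(q)\,q^\otimes\,\nu(dq),\qquad F_\nu:=F_\nu^1 .$$
Let $\mathcal G_r$ be the finite set of distributions whose masses are multiples of $32^{-r}$ and under which all digits after the $r$-th are zero. Call $\nu$ *feasible* if it is supported on $\Delta$-spaced windows with entries in $\mathcal G_r$ and
$$\|F_\nu-\hat F\|_r\le8^{-r}.\tag{3.1}$$

**Step 1.** Select a feasible $\hat\nu$ by one of the criteria in Section 3.2. If none is feasible, take any $\hat\nu$.

**Step 2.** Let $\Psi_r$ be the set of rules of radius $r-s$ that read only the first $r$ digits of each observation. Let $D_{\psi,a}\subset\mathcal X^{2r+1}$ be the set on which $\psi$ produces the actions $a\in\mathcal A^{2s+1}$ at positions $-s,\dots,s$. Apply to the series a rule $\hat\psi\in\Psi_r$ that minimizes $\rho_{\hat\nu}$, where
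$$\rho_\nu(\psi):=\sum_aF_\nu^{\ell(a;\cdot)}(D_{\psi,a}).$$

For the loss (2.1), Step 2 thresholds the fitted posterior probability of a change.

## 3.2 Model Selection

Many mixtures satisfy (3.1), and they can disagree about the change points. The *moment criterion* minimizes
$$\int\sum_{j=-r}^{r}2^{-|j|}J_{\lfloor(\Delta-1)/2\rfloor}(Q_j)\,\nu(dq).$$
The *counting criterion* minimizes
$$\int\sum_{j=-r}^{r-1}2^{-|j|}\mathbb 1\{Q_j\ne Q_{j+1}\}\,\nu(dq).$$
The latter asks for the fewest change points compatible with the data, a principle also used by Frick et al. (2014). With either criterion, Step 1 is a finite linear program.

## 3.3 Theoretical Results

Let $\sigma_n(\kappa):=\frac1n\,|\{t:0<d(P_t,P_{t+1})<\kappa\}|$ be the frequency of small jumps.

**Theorem 5.** *Let $\mathcal P$ be any family of order $k$ and let $R\ge0$. All suprema below are over the $\Delta$-spaced sequences $P_1,\dots,P_n$ in $\mathcal P$.*

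*(a) Let $\Delta\ge2k+1$ and use the moment criterion. Then, for every continuous loss,*
$$\limsup_{n\to\infty}\ \sup\ \operatorname{Reg}_{n,R}(\hat\psi)\le0 .$$

*(b) Let $\Delta\ge2k+2$ and use the counting criterion. Then the conclusion of (a) holds. Moreover, for every counting loss and every $\kappa>0$,*
$$\limsup_{n\to\infty}\ \sup\ \big(\operatorname{Reg}_{n,R}(\hat\psi)-2^{s+3}\sigma_n(\kappa)\big)\le0 .$$

The procedure uses only $\Delta$ and the loss. It does not depend on $\mathcal P$, $\lambda$, $R$ or $\kappa$. In stationary models, the comparison extends from sliding window rules to all procedures.

**Corollary 6.** *Let $(P_t)_{t\in\mathbb Z}$ be a stationary $\Delta$-spaced process in a family of order $k$, and let the $X_t\sim P_t$ be conditionally independent. Suppose that $\ell$ depends on the actions only through $a_0$. In each case covered by Theorem 5,*
$$\mathbb EL_n(\hat\psi)\to B:=\mathbb E\min_{a\in\mathcal A}\mathbb E\big[\ell(a;P_{-s},\dots,P_s)\mid(X_t)_{t\in\mathbb Z}\big].$$
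*No procedure has a smaller limiting risk, even if it knows the family and the law of the process.*

In particular, part (b) gives the Bayes risk for (2.1) with no condition on the jump sizes. The segment length in part (a) is sharp for every $k$.

**Theorem 7.** *For every $k\ge1$ there are two finite families $\mathcal P,\mathcal P'$ of order $k$, supported on three points, such that for the loss (2.1) with $\gamma=1/2$,*
$$\liminf_{n\to\infty}\ \inf_{\hat a}\ \sup\ \operatorname{Reg}_{n,2k}(\hat a)\ge\frac1{100k}.$$
*The supremum is over the $2k$-spaced sequences that lie in $\mathcal P$ or lie in $\mathcal P'$.*

The procedure in Theorem 7 may know both families, and hence a lower bound on the jumps.

Proposition 2 and Theorem 5 together bound the price of a non-parametric approach for every family, identifiable or not. **If vanishing regret for all continuous losses is possible at spacing $\Delta$ when the family is known, then it is possible at spacing $2\Delta+1$ when it is unknown.**

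No rate of convergence can hold uniformly over families. To see this, take Theorem 7 with $2k\ge\Delta$ and give each distribution a private extra symbol of probability $n^{-2}$. The families now have order one, while the regret changes by $O(1/n)$.

## 3.4 A Single Classifier Fit

Theorem 5 is asymptotic and measures loss per observation, so it is informative when change points occur at a positive rate. Skipping an observation, as in Lemma 3, also gives a finite sample result that needs neither frequent changes nor a family. The benchmark is then restricted to windows no longer than a segment.

Suppose that all segments, including the first and the last, have length at least $\Delta\ge2h$. Form all plain and gapped blocks that fit into the series,
$$W_t:=(X_{t-h+1},\dots,X_{t+h}),\qquad W_t':=(X_{t-h+1},\dots,X_t,X_{t+2},\dots,X_{t+h+1}).$$
A classifier $\psi:\mathcal X^{2h}\to\{0,1\}$ declares $t$ a change point if $\psi(W_t)=1$. Let $e(\psi)$ be its number of misses plus false alarms. Define the gain
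$$G(\psi):=2\sum_t\psi(W'_t)-3\sum_t\psi(W_t).$$
Maximizing $G$ means training one weighted classifier to tell gapped blocks from plain ones. Artificial cuts have been used to pre-train boundary detectors for videos (Xu et al., 2021). With these weights, the gain tracks the unobserved number of errors.

**Theorem 8.** *Let the distributions be arbitrary, with $K$ change points. Let $\hat\psi$ maximize $G$ over a finite class $\Psi$, and let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$,*
$$e(\hat\psi)\le(1+\eta)\Big(1+\frac2{\Delta-2h+1}\Big)\min_{\psi\in\Psi}\mathbb Ee(\psi)+\eta K+\frac{Ch}{\eta}\log\frac{6|\Psi|}\delta ,$$
*where $C$ is an absolute constant.*

# 4 Examples

Suppose that densities $p_\theta(x)$ are continuous in $\theta$ on a compact metric space and have an integrable envelope. Taking $\lambda$ proportional to the envelope, dominated convergence shows that they form a family. The lengths below refer to Theorem 5(a). Part (b) needs one more observation.

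**Change in mean.** Let $X_t=\theta_t+\varepsilon_t$, with $\theta_t$ in a compact subset of $\mathbb R^p$ and Gaussian, Laplace or Student noise. The characteristic function of the noise has no zeros, so the order is one. Length three suffices in every dimension, without knowledge of the noise law or of the additive structure.

**Change in covariance.** If one correlation of a standard Gaussian vector varies in a compact subset of $(-1,1)$, the order is one. Indeed, the sum of the two coordinates is a Gaussian scale mixture, which determines its mixing measure.

If the mean and the non-singular covariance matrix vary over any compact set, the family has order $p+1$. The mixture density of $p+1$ observations is a Laplace transform evaluated at $(\sum x_i,\sum x_ix_i^T)$, and the range of this statistic contains an open set.

**Unknown transformations.** An injective measurable transformation of the observations preserves the order. Both examples above therefore remain covered after an unknown distortion of the data.

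**Recurring distributions.** Any $M\ge2$ distributions form a family of order $M-1$, since a product of $M-1$ affine functions can vanish at all but one of them. Length $2M-1$ thus always suffices. If the distributions are linearly independent, length three suffices for every $M$.

# 5 Conclusion

When change points are frequent, knowledge of an identifiable parametric family has no asymptotic value, provided the segments exceed an explicit constant length. The procedure of Theorem 5 establishes this fact but is not meant for practical use, as its linear program grows very quickly with $r$. The method of Section 3.4 is simple to run, but we have not tested it empirically. Two questions remain open: the rates of convergence for specific families, and whether the extra observation in Theorem 5(b) is necessary.

# A Proofs

Let $\mathcal V_k$ be the space of functions $Q\mapsto\int g\,dQ^{\otimes k}$, where $g$ reads finitely many digits. It is spanned by the monomials $Q(c_1)\cdots Q(c_k)$ with cells of a common level. We have $\mathcal V_k\subset\mathcal V_{k+1}$ and $\mathcal V_j\mathcal V_k\subset\mathcal V_{j+k}$.

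If $\mathcal P$ has order $k$, then $\mathcal V_k$ is dense in $C(\mathcal P)$. Otherwise, the Hahn–Banach and Riesz theorems give a non-zero signed measure on $\mathcal P$ that annihilates $\mathcal V_k$. Its positive and negative parts have equal mass, and after normalization they contradict the definition of order.

### Proof of Lemma 1

Call $f$ *good* if the conclusion holds for every $\varepsilon>0$. Constants are good. So are linear combinations and shifts of good functions, and uniform limits of good functions of a fixed set of coordinates. Products are good as well. If $A$ and $A'$ serve for $f$ and $f'$ with errors $\varepsilon$ and $\varepsilon'$, then
$$\|A'Aq^\otimes-f(q)f'(q)q^\otimes\|\le C_{A'}\varepsilon+\|f\|_\infty\varepsilon',$$
and we can choose $A'$ first and $A$ afterwards. By the Stone–Weierstrass theorem, it suffices to treat $f(q)=\varphi(Q_0)$ with $\varphi$ continuous.

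We use the following consequence of partitions of unity and the density of $\mathcal V_k$. A continuous map from $\mathcal P$ into a Banach space is a uniform limit of finite sums $\sum_iu_i(P)\xi_i$. One defined on $\mathcal P^2$ is a uniform limit of finite sums $\sum_iu_i(P)v_i(Q)\xi_i$. Here $u_i,v_i\in\mathcal V_k$, and the $\xi_i$ lie in the Banach space.

Applying this to $P\mapsto\varphi(P)P^{\otimes k}$ gives a local operator $Z$ on the coordinates $0,\dots,k-1$ with
$$\|ZP^{\otimes k}-\varphi(P)P^{\otimes k}\|\le\varepsilon\qquad\text{for all }P\in\mathcal P.$$
This operator works unless $q$ has a change point $t\in\{0,\dots,k-2\}$. We construct a correction for each such $t$.

Let $V_t:=\{t-k,\dots,t+k+1\}$, which contains $\{0,\dots,k-1\}$. On $\mathcal X^{V_t}$ define
$$M(P,Q):=P^{\otimes(k+1)}\otimes Q^{\otimes(k+1)},\qquad\Phi(P,Q):=\varphi(P)M(P,Q)-ZM(P,Q).$$
The map $\Phi$ is continuous and $\|\Phi(P,P)\|\le\varepsilon$. Hence the compact set $\{\|\Phi\|\ge2\varepsilon\}$ avoids the diagonal. For a large enough level $m$, the function
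$$S(P,Q):=\sum_{c\text{ of level }m}(P(c)-Q(c))^2$$
is positive on this set. For small $\beta>0$, we therefore have $\|\Phi-S\Phi/(S+\beta)\|\le2\varepsilon$ on all of $\mathcal P^2$. Approximating each of the maps $(P(c)-Q(c))\Phi/(S+\beta)$ as above yields
$$\Big\|\Phi(P,Q)-\sum_i\big(P(c_i)-Q(c_i)\big)u_i(P)v_i(Q)\,\xi_i\Big\|\le3\varepsilon.\tag{A.1}$$

Write $u_i(P)=\int g_i\,dP^{\otimes k}$ and $v_i(Q)=\int g_i'\,dQ^{\otimes k}$. Let $B_t$ be the sum over $i$ of the elementary operators on $V_t$ with measure $\xi_i$ and function
$$\big(\mathbb 1_{c_i}(x_t)-\mathbb 1_{c_i}(x_{t+1})\big)\,g_i(x_{t-k},\dots,x_{t-1})\,g_i'(x_{t+2},\dots,x_{t+k+1}).$$
Because of the first factor, $B_tq^\otimes=0$ whenever $Q_t=Q_{t+1}$.

Set $A:=Z+\sum_{t=0}^{k-2}B_t$. If $q$ has no change point in $\{0,\dots,k-2\}$, then $Aq^\otimes=Zq^\otimes$ and the error is at most $\varepsilon$. Otherwise, since $\Delta\ge k+1$, it has exactly one such change point $t$, and its product over $V_t$ is $M(Q_t,Q_{t+1})$ with $Q_t=Q_0$. The error is then at most $3\varepsilon$ by (A.1). □

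### Proof of Proposition 2

There are two different mixing measures on $\mathcal P$ with the same $\Delta$-fold mixture. Normalizing the positive and negative parts of their difference gives mutually singular $\mu_0,\mu_1$ with the same property. By regularity and Urysohn's lemma, there is a continuous $\varphi:\mathcal S\to[0,1]$ with $\int|i-\varphi|\,d\mu_i\le1/8$ for $i=0,1$. Take $\mathcal A=\{0,1\}$ and $\ell=|a_0-\varphi(Q_0)|$.

Cut the series into blocks of length $\Delta$, and draw one distribution per block independently from $\mu_i$. The law of the observations does not depend on $i$. Let $x$ be the expected fraction of times at which the procedure takes action $1$. Its expected loss is at least $|x-i|-1/8$, while the constant rule $i$ has expected loss at most $1/8$. For one value of $i$ we have $|x-i|\ge1/2$, so the average regret is at least $1/4$. □

### Proof of Lemma 3

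Choose $i_0\in\{0,\dots,L-1\}$ such that $Q_j=Q_0$ for $-i_0\le j\le L-1-i_0$.

For $1\le i\le i_0$, the first $i$ factors of both $\Pi_i'$ and $\Pi_{i-1}$ equal $Q_0$, and their other factors coincide. So $\Pi_i'=\Pi_{i-1}$.

For $i>i_0$, the last $L-i$ factors of both $\Pi_i'$ and $\Pi_i$ equal $Q_0$, and their other factors coincide. So $\Pi_i'=\Pi_i$.

All terms therefore cancel except $\Pi_{i_0}=Q_0^{\otimes L}$. □

### Proof of Lemma 4

The space $\mathcal V_k$ is dense in $L^2(\mu)$, and the two measures agree on $\mathcal V_{2k}$. Hence the identity on $\mathcal V_k$ extends to a linear isometry $U:L^2(\mu)\to L^2(\mu')$, whose range is the closure of $\mathcal V_k$. For $v\in\mathcal V_{k+1}$ and $u\in\mathcal V_k$,
$$\langle v,u\rangle_{\mu'}=\langle v,u\rangle_\mu=\langle Uv,u\rangle_{\mu'} .$$
Thus $Uv$ is the orthogonal projection of $v$ onto this range, and
$$\|v\|_{\mu'}^2=\|v\|_\mu^2+\|v-Uv\|_{\mu'}^2 .$$
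The function $J_k$ is a sum, with positive weights, of the squares of all monomials of degree $k+1$. This proves the inequality.

If equality holds, then $Uv=v$ for all $v\in\mathcal V_{k+1}$. In particular, $U(yu)=y\,Uu$ for $y\in\mathcal V_1$ and $u\in\mathcal V_k$. Since $y$ is bounded, this identity extends by continuity to all $u\in L^2(\mu)$. Induction from $U1=1$ gives $Uv=v$ for all $v\in\bigcup_j\mathcal V_j$. For such $v$,
$$\int v\,d\mu'=\langle Uv,U1\rangle_{\mu'}=\int v\,d\mu .$$
These functions are dense in $C(\mathcal S)$, so $\mu'=\mu$. The last claim follows because $J_k$ is a uniform limit of elements of $\mathcal V_{2k+2}$. □

### Proof of Theorem 5

Let $\nu^0$ be the empirical law of the true windows $(P_{t+j})_{|j|\le r}$ over $r<t\le n-r$. The main step shows that $\hat\nu$ reproduces the joint law of the observations and any continuous local feature of the hidden sequence.

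**Lemma 9.** *In the setting of Theorem 5(a) or (b), let $f$ be a continuous function of finitely many coordinates. Then $\|F^f_{\hat\nu}-F^f_{\nu^0}\|_r\to0$, uniformly over all $\Delta$-spaced sequences in $\mathcal P$ and all data with $\|\hat F-F_{\nu^0}\|_r\le8^{-r}/2$.*

*Proof.* Choose such a sequence and such data arbitrarily for each $n$. It suffices to show that every subsequence has a further subsequence along which the claim holds. In case (a), we may increase $k$ to $\lfloor(\Delta-1)/2\rfloor$.

*Step 1: the moments agree.* Each $P\in\mathcal S$ can be rounded to an element of $\mathcal G_r$ within $16^{-r}$ in $\|\cdot\|_r$. Applying a fixed rounding map to all entries creates no new change points and moves $F_{\nu^0}$ by at most $(2r+1)16^{-r}$. For $r\ge5$, the rounded $\nu^0$ is therefore feasible. Consequently $\hat\nu$ is feasible, and
$$\|F_{\hat\nu}-F_{\nu^0}\|_r\le\tfrac32\,8^{-r}.\tag{A.2}$$

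Let $\hat\mu_j$ and $\mu^0_j$ be the laws of $Q_j$ under $\hat\nu$ and $\nu^0$. In a $\Delta$-spaced window, any index with $|j|\le r-\Delta$ lies in a run of length at least $\Delta$. Lemma 3 writes $Q_j^{\otimes\Delta}$ as a signed sum of $2\Delta-1$ marginals of $q^\otimes$. Hence
$$\Big\|\int Q^{\otimes\Delta}\,d\hat\mu_j-\int Q^{\otimes\Delta}\,d\mu_j^0\Big\|_r\le3\Delta\,8^{-r}.\tag{A.3}$$
The same bound holds for lower powers, by taking marginals.

*Step 2: weak convergence.* Pass to a subsequence along which $\mu_0^0\to\mu$ and $\hat\mu_j\to\mu_j'$ weakly for every $j\in\mathbb Z$. The measure $\mu$ is supported on $\mathcal P$. Also $\mu_j^0\to\mu$, since $\|\mu_j^0-\mu_0^0\|\le2|j|/(n-2r)$. By (A.3), the moments of $\mu_j'$ and $\mu$ agree up to degree $\Delta$.

In case (b), Lemma 4 gives $\mu_j'=\mu$ directly. In case (a), compare the criterion at $\hat\nu$ with its value at the rounded $\nu^0$. Since $J_k$ is bounded and uniformly continuous, we obtain in the limit
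$$\sum_j2^{-|j|}\int J_k\,d\mu_j'\le\sum_j2^{-|j|}\int J_k\,d\mu .$$
By Lemma 4, each term on the left is at least the corresponding term on the right. So equality holds term by term, and $\mu_j'=\mu$ for all $j$.

*Step 3: closeness at the full resolution.* Let $\delta_m(Q):=\min_{P\in\mathcal P}\|Q-P\|_m$. For fixed $m$, this function is continuous and vanishes on $\mathcal P$, so $\int\delta_m\,d\hat\mu_j\to0$. We need the same statement at the growing level $r$:
$$\int\delta_r\,d\hat\mu_j\to0\qquad\text{for every fixed }j.\tag{A.4}$$

Define $E_mQ:=\sum_cQ(c)\,\lambda(\cdot\mid c)$, summing over the cells of level $m$. When $\lambda(c)=0$, let $\lambda(\cdot\mid c)$ be any distribution on $c$. For $P\in\mathcal P$, the measure $P-E_mP$ has a density in $L^2(\lambda)$. Let $\varepsilon_m$ be the supremum of its norm over $\mathcal P$. Martingale convergence and compactness give $\varepsilon_m\to0$.

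For a cell $c$ of level $r\ge m$, put $y_c(Q):=(Q-E_mQ)(c)$. This is the integral under $Q$ of a function of the first $r$ digits with values in $[-1,1]$. By (A.3) for second moments,
$$\int y_c^2\,d\hat\mu_j\le\int y_c^2\,d\mu_j^0+3\Delta\,8^{-r}.$$
For $P\in\mathcal P$, we have $y_c(P)=0$ on $\lambda$-null cells, and $\sum_cy_c(P)^2/\lambda(c)\le\varepsilon_m^2$ over the other cells. The Cauchy–Schwarz inequality, with $\sum_c\lambda(c)=1$, now gives
$$\int\|Q-E_mQ\|_r\,d\hat\mu_j\le\sum_c\Big(\int y_c^2\,d\mu_j^0\Big)^{1/2}+2^r\big(3\Delta\,8^{-r}\big)^{1/2}\le\varepsilon_m+\big(3\Delta\,2^{-r}\big)^{1/2}.$$
The triangle inequality through $E_mQ$ and $E_mP$ shows that
$$\delta_r(Q)\le\|Q-E_mQ\|_r+\delta_m(Q)+\varepsilon_m .$$
Thus $\limsup_n\int\delta_r\,d\hat\mu_j\le2\varepsilon_m$ for every $m$, which proves (A.4).

*Step 4: transfer.* Fix $\varepsilon>0$ and take $A$ and $w$ from Lemma 1. Enlarge $w$ so that $A$ and $f$ involve only the coordinates $|j|\le w$. Averaging over the true windows gives
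$$\|AF_{\nu^0}-F^f_{\nu^0}\|_r\le\varepsilon .$$

For each $Q\in\mathcal G_r$, fix $\tilde Q\in\mathcal P$ with $\|Q-\tilde Q\|_r=\delta_r(Q)$. If $q$ is $\Delta$-spaced, so is $\tilde q:=(\tilde Q_j)_j$, and Lemma 1 applies to it. The coordinates $|j|>w$ only contribute a common factor of norm one. By (2.2), for large $n$,
$$\|Aq^\otimes-f(q)q^\otimes\|_r\le\varepsilon+(C_A+\|f\|_\infty)\sum_{|j|\le w}\delta_r(Q_j)+|f(q)-f(\tilde q)| .$$
Integrate with respect to $\hat\nu$. The second term tends to zero by (A.4). So does the third, because $d(Q,\tilde Q)\le\delta_r(Q)+2^{-r}$ and $f$ is bounded and uniformly continuous. Hence
$$\|AF_{\hat\nu}-F^f_{\hat\nu}\|_r\le\varepsilon+o(1).$$
Finally, $\|AF_{\hat\nu}-AF_{\nu^0}\|_r\to0$ by (2.2) and (A.2). Altogether, $\limsup_n\|F^f_{\hat\nu}-F^f_{\nu^0}\|_r\le2\varepsilon$, and $\varepsilon$ was arbitrary. □

We now prove the theorem. All $o(1)$ terms are uniform over the $\Delta$-spaced sequences in $\mathcal P$.

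*Concentration.* Let $\hat F^f$ be the version of $\hat F$ in which the observation window at $t$ is weighted by $f((P_{t+j})_j)$. Its mean is $F_{\nu^0}^f$. Let $\mathcal E_n$ be the event that
$$\|\hat F^f-F^f_{\nu^0}\|_r\le8^{-r}/2$$
for $f=1$ and for each of the finitely many functions $f=\ell(a;\cdot)$.

There are $2^{r(2r+1)}=n^{o(1)}$ product cells, and $8^{-r}=n^{-o(1)}$. Changing one observation changes the mass of a cell by at most $(2r+1)/(n-2r)$. The bounded differences inequality and a union bound give $\mathbb P(\mathcal E_n)\to1$. On $\mathcal E_n$,
$$\max_{\psi\in\Psi_r}|L_n(\psi)-\rho_{\nu^0}(\psi)|=o(1).\tag{A.5}$$

*The benchmark.* For rules of radius $R$, we have $\mathbb EL_n(\psi)=\rho_{\nu^0}(\psi)+O(r/n)$. As $\psi$ varies, the maps $q\mapsto(q^\otimes(D_{\psi,a}))_a$ are uniformly bounded and equicontinuous on the compact set $\mathcal P^{2(R+s)+1}$. By the Arzelà–Ascoli theorem, finitely many rules approximate all of these maps to any given accuracy.

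Each of these finitely many rules agrees with a rule reading finitely many digits, outside a set of arbitrarily small $\lambda^{\otimes(2R+1)}$-measure. The densities in $\mathcal P$ are bounded in $L^2(\lambda)$, so this set has uniformly small probability under all products from $\mathcal P$. For large $n$, the approximating rules belong to $\Psi_r$. Therefore
$$\min_{\psi\in\Psi_r}\rho_{\nu^0}(\psi)\le\inf_{\psi\text{ of radius }R}\mathbb EL_n(\psi)+o(1).\tag{A.6}$$

*Continuous losses.* Put $\zeta_n:=\max_{\psi\in\Psi_r}|\rho_{\hat\nu}(\psi)-\rho_{\nu^0}(\psi)|$. By the choice of $\hat\psi$, (A.5) and (A.6), on $\mathcal E_n$ we have
$$L_n(\hat\psi)\le\inf_{\psi\text{ of radius }R}\mathbb EL_n(\psi)+2\zeta_n+o(1).\tag{A.7}$$
For a continuous loss, Lemma 9 gives $\zeta_n=o(1)$ on $\mathcal E_n$. Since $L_n\le1$, taking expectations proves (a) and the first claim of (b).

*Counting losses.* Fix $\kappa>0$ and put $z_j:=b_j-w_j\ge0$. By multilinearity, $|\ell-\ell_\kappa|\le\sum_{j=-s}^{s-1}z_j$. Moreover, $\int z_j\,d\nu^0\le\sigma_n(\kappa)+o(1)$ uniformly in $j$.

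Work on $\mathcal E_n$. The counting criterion, compared with the rounded $\nu^0$, gives
$$\sum_j2^{-|j|}\int b_j\,d\hat\nu\le\sum_j2^{-|j|}\int b_j\,d\nu^0 .$$
Lemma 9 with $f=w_j$ gives $\int w_j\,d\hat\nu=\int w_j\,d\nu^0+o(1)$ for each fixed $j$. Subtracting, and using that the weights are summable with sum at most three,
$$\sum_j2^{-|j|}\int z_j\,d\hat\nu\le3\sigma_n(\kappa)+o(1).$$
Replacing $\ell$ by $\ell_\kappa$ thus changes $\rho_{\hat\nu}$ by at most $3\cdot2^s\sigma_n(\kappa)+o(1)$, and $\rho_{\nu^0}$ by at most $2s\,\sigma_n(\kappa)+o(1)$. Applying Lemma 9 to $\ell_\kappa$ yields $\zeta_n\le2^{s+2}\sigma_n(\kappa)+o(1)$. Inserting this into (A.7) completes the proof. □

### Proof of Corollary 6

By stationarity, every procedure has risk at least $(1-2s/n)B$. Define $B_R$ like $B$, but conditioning only on $X_{-R},\dots,X_R$. Some rule of radius $R$ has risk $B_R+o(1)$, and $B_R\to B$ by martingale convergence.

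Apply Theorem 5 conditionally on $(P_t)$, compare with this rule, and take expectations. This gives $\limsup_n\mathbb EL_n(\hat\psi)\le B_R$ for continuous losses. For counting losses there is the additional term $2^{s+3}\,\mathbb P(0<d(P_0,P_1)<\kappa)$. Now let $R\to\infty$ and $\kappa\to0$. □

### Proof of Theorem 7

We start from two binomial mixtures with equal moments, as in Teicher (1963) and Vandermeulen and Scott (2019). We choose them so that they imply very different numbers of change points.

Take $x_0=0$, $x_1=\tau$, $x_2=2\tau$ for small $\tau>0$, and fixed points $1/2<x_3<\dots<x_{2k+1}\le1$. The divided difference weights
$$\omega_i:=\prod_{j\ne i}(x_i-x_j)^{-1}$$
alternate in sign and satisfy $\sum_i\omega_ix_i^l=0$ for $0\le l\le2k$. Normalizing the $|\omega_i|$ over odd and over even indices gives probability measures $\mu$ and $\mu'$. Each has $k+1$ atoms, and their moments agree up to degree $2k$.

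As $\tau\to0$, the weights $|\omega_0|,|\omega_1|,|\omega_2|$ diverge in the asymptotic ratio $1:2:1$, while the others stay bounded. Let $\pi$ and $\pi'$ be the probabilities that two independent draws differ, under $\mu$ and $\mu'$ respectively. Then $\pi\to0$ and $\pi'\to1/2$.

Use the three symbols $0,1,*$. Let $\mathcal P$ consist of the point mass at $*$ and the Bernoulli distributions with parameters $x_i$ for odd $i$. Define $\mathcal P'$ in the same way with even $i$. Both families have order $k$, because Vandermonde matrices are invertible.

Build the series from periods of three blocks, each of length $2k$. The first block consists of the symbol $*$. The other two are Bernoulli, with parameters drawn independently from $\mu$ in the first scenario and from $\mu'$ in the second. The observations have the same law in both scenarios.

A rule of radius $2k$ can recognize the boundaries of the $*$ blocks. It can also recognize the *midpoints* between two Bernoulli blocks. In the first scenario, the rule that declares only the boundaries of the $*$ blocks loses $\pi$ per period on average. In the second, the rule that also declares every midpoint loses $(1-\pi')/2$.

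Let $x$ be the average probability with which a given procedure declares a midpoint. It is the same in both scenarios. The procedure loses at least $(x-\pi)/2$ per period in the first scenario and at least $\pi'-x$ in the second. In one of them, its average regret per period is therefore at least
$$\max\Big\{\frac{x-3\pi}2,\ \frac{3\pi'-1}2-x\Big\},$$
up to edge effects that vanish as $n\to\infty$. As $\tau\to0$, this converges uniformly in $x$ to $\max\{x/2,\,1/4-x\}\ge1/12$. A period has length $6k$, so a sufficiently small fixed $\tau$ gives the bound $1/(100k)$. □

### Proof of Theorem 8

*The expected gain.* Fix $\psi$. Write $N:=\sum_t\psi(W_t)$, $N':=\sum_t\psi(W_t')$ and $\bar e:=\mathbb Ee(\psi)$. Let $H$ be the expected number of correctly declared change points, so that $\bar e=K+\mathbb EN-2H$.

No plain or gapped block spans two change points. Consider a change from $P$ to $Q$. The plain blocks spanning it have the laws $P^{\otimes i}\otimes Q^{\otimes(2h-i)}$ for $i=1,\dots,2h-1$, each once. The gapped blocks spanning it have the same laws, except that $i=h$ occurs twice. This extra law is that of $W_t$ at the change point.

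A segment of length $m$ contains $m-2h+1$ plain blocks and $m-2h$ gapped blocks. Let $\Gamma$ be the sum over all segments of $\int\psi\,dP^{\otimes2h}$, where $P$ is the distribution of the segment. Then $\mathbb EN'-\mathbb EN=H-\Gamma$, and so
$$\mathbb EG(\psi)=K-\bar e-2\Gamma .$$
An alarm on a plain block inside a segment is false, so $0\le(\Delta-2h+1)\Gamma\le\bar e$. With $\theta:=1+2/(\Delta-2h+1)$, this gives
$$K-\theta\bar e\le\mathbb EG(\psi)\le K-\bar e.\tag{A.8}$$
We also have $\mathbb EN\le K+\bar e$ and $\mathbb EN'\le2(K+\bar e)$.

*Concentration.* Let $Y$ be one of $N$, $N'$ and $e(\psi)$. It is a sum of indicators that are independent within each residue class of $t$ modulo $\chi:=2h+1$. For $0<\beta\le1$, Hölder's inequality gives
$$\mathbb E\exp(\pm\beta Y/\chi)\le\exp\big((\pm\beta+\beta^2)\,\mathbb EY/\chi\big).$$
Put $u:=\chi\beta^{-1}\log(6|\Psi|/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|Y-\mathbb EY|\le\beta\,\mathbb EY+u$ for all three choices of $Y$ and all $\psi\in\Psi$. On this event,
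$$|G(\psi)-\mathbb EG(\psi)|\le7\beta\big(K+\bar e(\psi)\big)+5u .$$

Let $\psi^*$ minimize $\bar e$ over $\Psi$. Combining $G(\hat\psi)\ge G(\psi^*)$ with (A.8) gives
$$(1-7\beta)\,\bar e(\hat\psi)\le(\theta+7\beta)\,\bar e(\psi^*)+14\beta K+10u .$$
Since $e(\hat\psi)\le(1+\beta)\bar e(\hat\psi)+u$, the choice $\beta=\eta/30$ proves the theorem. □
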